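# Non-Martingale Learning by Counting Dissenters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smith and Sørensen (1994) showed, for one signal distribution, that learning is almost surely complete when individuals see how many predecessors took each of two actions, but not in what order. This paper gives a short proof that uses no martingale and never solves for the beliefs. It also shows that almost surely only finitely many individuals err. Replacing one lemma extends both conclusions to all conditionally i.i.d. signals with unbounded private beliefs that never reveal the state outright, in the same two-state, two-action model.

## 1. INTRODUCTION

Individuals decide one after another whether to invest. Each has a private signal about whether investing pays, and learns something from earlier choices. When the whole ordered history is visible, Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992) found that a herd may form on the wrong action. Smith and Sørensen (2000) showed that unbounded private beliefs rule this out, using the fact that the public likelihood ratio is a martingale conditional on the state.

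Suppose instead, following Smith (1991), that only the number choosing each action is visible. Information can now be lost as well as gained, and that martingale disappears. Smith and Sørensen (1994), henceforth SS, proved that in one example the likelihood ratio still converges almost surely to the truth. They solve for the probability of every history by induction, evaluate the mean belief with a binomial identity, extract a supermartingale from the solution, and apply the Martingale Convergence Theorem. They conjecture that unbounded beliefs suffice in general, and caution that their theorem does not deliver a correct herd.

Later work on partial observation relies largely on the *improvement principle*: one can copy a predecessor, and do better by also consulting one's own signal. See Smith and Sørensen (2008) and Monzón and Rapp (2014) on sampling, Acemoglu, Dahleh, Lobel and Ozdaglar (2011) on networks, and Zhao (2026) on garbled histories. That principle yields convergence in probability, which is weaker than the conclusion of SS. Callander and Hörner (2009) and Hendricks, Sorensen and Wiseman (2012) study other consequences of observing only totals. I know of no proof of the almost sure result other than the original.

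The proof below establishes the herd first and deduces the beliefs from it. In the example, any given history followed by a refusal to invest is at least twice as likely in the low state as in the high one. This comparison can be added up over all the histories at which the $j$th refusal might occur, because it occurs at most once. Hence the event that both actions recur forever is at least twice as likely in the low state. By the same reasoning it is at least twice as likely in the high state, so it has probability zero.

Two ingredients are familiar from Smith and Sørensen (2000): an action is evidence for the state that it suits, and unbounded beliefs break wrong herds. The step that I believe to be new is the summation by rank among those taking the same action. Sections 2 and 3 contain the entire proof of the theorem of SS. Section 4 and the Appendix, which that proof does not need, treat other signals.

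## 2. THE EXAMPLE

### 2.1 Signals and Histories

The states $H$ and $L$ are equally likely. Write $P^\theta$ for probability conditional on state $\theta$. Individuals $n=1,2,\ldots$ in turn either *invest*, earning $1$ in state $H$ and $-1$ in state $L$, or *decline*, earning $0$. Individual $n$ has a private belief $p_n$, the probability of $H$ given his signal alone. Given the state, these beliefs are i.i.d. on $(0,1)$, with distribution functions

$$F^H(p)=p^2,\qquad F^L(p)=2p-p^2 .$$

Among the first $n$ individuals, let $D_n$ be the number who decline and $I_n$ the number who invest. These counts increase to totals $D$ and $I$, possibly infinite. A *herd* occurs if one of the totals is finite.

Individual $n$ observes the *history* $(D_{n-1},I_{n-1})$. Thus history $(j,k)$ can only be seen by individual $j+k+1$. Let $\pi^\theta(j,k)$ be its probability in state $\theta$. The *likelihood ratio* of individual $n$ is

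$$\ell_n=\frac{\pi^L(D_{n-1},I_{n-1})}{\pi^H(D_{n-1},I_{n-1})}.$$

We have $\pi^\theta(j,k)=P^\theta(D_{j+k}=j)=P^\theta(I_{j+k}=k)$. Since the counts are nondecreasing integers, bounded convergence gives

$$\lim_{k\to\infty}\pi^\theta(j,k)=P^\theta(D=j),\qquad \lim_{j\to\infty}\pi^\theta(j,k)=P^\theta(I=k). \tag{1}$$

### 2.2 What an Action Reveals

By Bayes' rule, the individual who sees $(j,k)$ invests exactly when his private belief is at least

$$t(j,k)=\frac{\pi^L(j,k)}{\pi^H(j,k)+\pi^L(j,k)}. \tag{2}$$

By induction on $j+k$, every history has positive probability in both states, and so $0<t(j,k)<1$.

Let $\mathrm{Dec}(j,k)$ be the event that history $(j,k)$ occurs and the individual who sees it declines. Define $\mathrm{Inv}(j,k)$ likewise for investing. For fixed $j$, the events $\mathrm{Dec}(j,k)$ are disjoint, since $k$ is the number of investors ahead of the $(j+1)$th decliner. Similarly, for fixed $k$, the events $\mathrm{Inv}(j,k)$ are disjoint.

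**Lemma 1 (Two to One)** *For every history $(j,k)$,*

$$P^H(\mathrm{Dec}(j,k))\le\tfrac12P^L(\mathrm{Dec}(j,k)),\qquad P^L(\mathrm{Inv}(j,k))\le\tfrac12P^H(\mathrm{Inv}(j,k)).$$

*Proof:* Put $a=\pi^H(j,k)$, $b=\pi^L(j,k)$ and $t=t(j,k)$, so that $at=b(1-t)$ by (2). Given the state, the individual's private belief is independent of the history. Therefore

$$\begin{aligned}
P^H(\mathrm{Dec}(j,k))&=at^2=bt(1-t)\le\tfrac12\,b(2t-t^2)=\tfrac12P^L(\mathrm{Dec}(j,k)),\\
P^L(\mathrm{Inv}(j,k))&=b(1-t)^2=at(1-t)\le\tfrac12\,a(1-t^2)=\tfrac12P^H(\mathrm{Inv}(j,k)).\qquad\diamond
\end{aligned}$$

## 3. CONVERGENCE

Let $B=\{D=I=\infty\}$ be the event that no herd occurs.

**Lemma 2 (Herding)** $P^H(B)=P^L(B)=0$.

*Proof:* Let $A_{j,m}=\bigcup_{k\ge m}\mathrm{Dec}(j,k)$ be the event that there is a $(j+1)$th decliner and at least $m$ investors precede him. The union is disjoint, so Lemma 1 gives

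$$P^H(A_{j,m})\le\tfrac12P^L(A_{j,m}).$$

As $j\to\infty$, the indicator of $A_{j,m}$ converges pointwise to that of $\{D=\infty,\ I\ge m\}$. As $m\to\infty$, these events decrease to $B$. Hence $P^H(B)\le\frac12P^L(B)$. Exchanging the two actions and the two states gives $P^L(B)\le\frac12P^H(B)$. So both probabilities vanish. $\diamond$

**Lemma 3 (No Wrong Herd)** $P^H(I<\infty)=P^L(D<\infty)=0$.

*Proof:* Suppose that $P^H(I=k)>c>0$ for some finite $k$. For all large $j$, (1) gives $\pi^H(j,k)\ge c$, and then (2) gives $t(j,k)\le 1/(1+c)$. Thus

$$P^H(\mathrm{Inv}(j,k))\ge c\,P^H\!\left(p_1\ge\tfrac1{1+c}\right)>0$$

for all large $j$. This is impossible, since these events are disjoint. Likewise, $P^L(D=j)>c>0$ would give the disjoint events $\mathrm{Dec}(j,k)$ probability at least $c\,P^L\big(p_1<\frac c{1+c}\big)>0$ in state $L$ for all large $k$. $\diamond$

The theorem of SS is the second assertion of the next result.

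**Proposition 1 (Correct Herds and Complete Learning)** *Almost surely, all but finitely many individuals invest in state $H$, and all but finitely many decline in state $L$. Almost surely, $\ell_n\to0$ in state $H$ and $1/\ell_n\to0$ in state $L$.*

*Proof:* Lemmas 2 and 3 give the first assertion. So in state $H$, the total $D$ almost surely equals some finite $j$ with $P^H(D=j)>0$. On the event $\{D=j\}$, every sufficiently late individual $n$ sees the history $(j,n-1-j)$. By (1) and Lemma 3,

$$\ell_n\longrightarrow\frac{P^L(D=j)}{P^H(D=j)}=0 .$$

In the same way, in state $L$ the total $I$ almost surely equals some finite $k$ with $P^L(I=k)>0$, and then $1/\ell_n\to P^H(I=k)/P^L(I=k)=0$. $\diamond$

The closed form in SS offers an independent check on the herding claim. Passing to the limit in their equation (7) gives

$$P^H(D=j)=\frac2\pi\binom{2j}{j}\frac{4^{-j}}{2j+1},$$

and these numbers sum to $(2/\pi)\arcsin 1=1$.

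## 4. OTHER SIGNALS?

Keep the prior, the payoffs and the observation of counts. Let the signals now be conditionally i.i.d. with arbitrary mutually absolutely continuous laws $\mu^H$ and $\mu^L$, so that no signal reveals the state outright. Private beliefs are *unbounded* if $0<F^\theta(p)<1$ for both states and all $p\in(0,1)$.

The formulas for $F^H$ and $F^L$ were needed only to obtain the factor $\frac12$ in Lemma 1. That factor is not available in general, but the conclusion of Lemma 2 survives, even for bounded beliefs. The Appendix proves this by averaging the same sums.

**Lemma 4 (Herding in General)** *If $\mu^H\ne\mu^L$, then $P^H(B)=P^L(B)=0$.*

This gives the result that SS conjectured, together with a correct herd.

**Proposition 2 (Unbounded Beliefs)** *If the signal laws are mutually absolutely continuous and private beliefs are unbounded, then both assertions of Proposition 1 hold.*

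*Proof:* Unbounded beliefs imply that $\mu^H\neq\mu^L$, so Lemma 4 replaces Lemma 2. They also imply that $P^\theta(p_1<t)>0$ and $P^\theta(p_1\ge t)>0$ for all $t\in(0,1)$. This is all that was used to show that every history has positive probability, and to prove Lemma 3. The proof of Proposition 1 now applies unchanged. $\diamond$

## A. OMITTED PROOF OF LEMMA 4

Let $f^H$ and $f^L$ be densities of the signal laws with respect to a common measure, and put

$$\delta=\int(f^H-f^L)^+=\int(f^L-f^H)^+>0 .$$

At history $(j,k)$, write $a=\pi^H(j,k)$ and $b=\pi^L(j,k)$. The individual invests exactly when $af^H\ge bf^L$ at his signal. Hence

$$\begin{aligned}
u(j,k)&:=P^L(\mathrm{Dec}(j,k))-P^H(\mathrm{Dec}(j,k))=\int(bf^L-af^H)^+\ge0,\\
v(j,k)&:=P^H(\mathrm{Inv}(j,k))-P^L(\mathrm{Inv}(j,k))=\int(af^H-bf^L)^+\ge0 .
\end{aligned}$$

These identities hold trivially if $a=b=0$. If $b\ge a$ then $u(j,k)\ge\delta b$, and if $a\ge b$ then $v(j,k)\ge\delta a$. So for either state $\theta$,

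$$\delta\,\pi^\theta(j,k)\le u(j,k)+v(j,k). \tag{3}$$

Fix $m$. The disjoint unions and pointwise limits in the proof of Lemma 2 give

$$\begin{aligned}
\lim_{j\to\infty}\sum_{k\ge m}u(j,k)&=P^L(D=\infty,\ I\ge m)-P^H(D=\infty,\ I\ge m)=:U_m,\\
\lim_{k\to\infty}\sum_{j\ge m}v(j,k)&=P^H(I=\infty,\ D\ge m)-P^L(I=\infty,\ D\ge m)=:V_m .
\end{aligned}$$

Sum (3) over all $j,k\ge m$ with $j+k<N$. Since $u$ and $v$ are nonnegative,

$$\delta\sum_{n<N}P^\theta(D_n\ge m,\ I_n\ge m)\le\sum_{j<N}\sum_{k\ge m}u(j,k)+\sum_{k<N}\sum_{j\ge m}v(j,k).$$

Divide by $N$ and let $N\to\infty$. Each of the three terms is the average of a convergent sequence, so

$$\delta\,P^\theta(D\ge m,\ I\ge m)\le U_m+V_m .$$

Finally, let $m\to\infty$. The left side tends to $\delta P^\theta(B)$. On the right, $U_m\to P^L(B)-P^H(B)$ and $V_m\to P^H(B)-P^L(B)$, and these limits cancel. Thus $P^\theta(B)=0$. $\diamond$
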